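\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\newcommand{\fin}{\hfill$\diamond$\medskip}

\begin{document}

\begin{center}
{\Large\bf The cost of steering a swimmer by one elastic link\\[2pt] in a 2-$D$ or 3-$D$ Navier--Stokes fluid}
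\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the swimming model of Cannarsa and Khapalov with $n$ equal discs or balls. The fluid is initially at rest and fills a bounded container in $\R^d$, $d=2,3$, with smooth connected boundary. We ask for local controllability of all $nd$ coordinates of the swimmer, and measure its cost by the size of the control per unit of small displacement. With $m$ controls, the cost in a short time $T$ is at least $c\,T^{-(3+\lceil nd/m\rceil)/2}$. If the container is not round and $n\ge d$, then from almost every configuration a single elastic link controls the whole swimmer, at the optimal cost $T^{-(nd+3)/2}$. Round containers are true exceptions. In a disc the cost for one link is $\exp\big((\ell^2/4\nu+o(1))/T\big)$ for almost every configuration, where $\nu$ is the viscosity and $\ell$ is the distance from the linked parts to the wall. In a ball one link never suffices.
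\end{abstract}

\section{Problem formulation and main results}

Our aim is to find out how far the local controllability theorems of Cannarsa and Khapalov \cite{CK} can be extended: how many coordinates of a swimmer can be steered, by how few controls, and at what cost. Their model is
\begin{equation}\label{nse}
\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \Div u=0&\mbox{in }(0,T)\times\Omega,\\
u=0&\mbox{on }(0,T)\times\Gamma,\\
u(0,\cdot)=u_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
\begin{equation}\label{ode}
\frac{dz_i}{dt}=\frac1{|S|}\int_{S(z_i(t))}u(t,x)\,dx,\qquad z_i(0)=z_i^0,\qquad i=1,\ldots,n.
\end{equation}
Here $\Gamma=\partial\Omega$, and the sets $S(z_i)=z_i+S$ are the $n\ge2$ parts of the swimmer's body. We write $z=(z_1,\ldots,z_n)\in\R^N$, $N=nd$. The following assumptions hold throughout.

\begin{description}
\item{\bf (H1)} {\em $\Omega\subset\R^d$, $d=2,3$, is a bounded domain, and $\Gamma$ is connected and of class $C^\infty$.}
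\item{\bf (H2)} {\em $S=B_r(0)$, and $z^0$ lies in the set $\ZZ$ of configurations for which the closed balls $\overline S(z_i)$ are disjoint and contained in $\Omega$. The radius $r$ need not be small.}
\item{\bf (H3)} {\em $u_0=0$.}
\end{description}

\noindent
The force depends on controls $v=(v_1,\ldots,v_m)\in L^\infty(0,T;\R^m)$ through
\begin{equation}\label{force}
f(t,x)=\sum_{j=1}^m v_j(t)\sum_{i=1}^n F^j_i(z(t))\,\chi_{S(z_i(t))}(x),
\end{equation}
where the maps $F^j=(F^j_1,\ldots,F^j_n):\ZZ\to\R^N$ are smooth. The $2n-3$ rotational and elastic forces of \cite{CK} have this form. We say that the swimmer has {\em one link} if only one elastic force acts:
\begin{equation}\label{link}
f(t,x)=v(t)\,\big(z_2(t)-z_1(t)\big)\big(\chi_{S(z_1(t))}(x)-\chi_{S(z_2(t))}(x)\big).
\end{equation}
Solutions are strong solutions with $z(t)\in\ZZ$; see \cite{KCPF} and Section 2 for well-posedness.

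It is proved in \cite{CK} that small constant controls produce micromotions of order $t^2$, directed along the averaged Helmholtz projections of the forces. If $d$ of the resulting vectors are independent, then the corresponding $d$ controls steer one point $z_i$, or the center of mass, over a neighborhood. This criterion cannot reach the whole configuration, since $2n-3<N$. We consider the whole configuration and define its {\em local cost}
\begin{equation}\label{cost}
\CC(T)=\limsup_{\R^N\ni\zeta\to0}\ \frac1{|\zeta|}\,\inf\big\{\|v\|_{L^\infty(0,T)}\ \big|\ z(T)=z^0+\zeta\big\},\qquad \inf\emptyset=\infty .
\end{equation}
If $\CC(T)<\infty$, small controls bring all $n$ parts at time $T$ to any prescribed nearby positions.

Our first result continues the micromotion formula of \cite{CK} to all orders.

\begin{thm}[Micromotions of all orders]\label{t:mm}
For $T\le1$ and small $\|v\|_{L^\infty}$,
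\begin{equation}\label{lin}
z(T)=z^0+\int_0^T\K(T-t)v(t)\,dt+O(\|v\|_{L^\infty}^2).
\end{equation}
The $j$-th column of the matrix $\K$ has the asymptotic expansion
\begin{equation}\label{exp}
\K^j(t)\sim\sum_{k\ge0}\frac{\nu^{k/2}\,t^{1+k/2}}{(1+k/2)!}\,C_kF^j(z^0)\qquad\mbox{as }t\to0+,
\end{equation}
where the symmetric $N\times N$ matrices $C_k$ are given by (\ref{Ck}) below.
\end{thm}

\begin{thm}[Lower bound]\label{t:low}
For every $z^0\in\ZZ$ and any $m$ forces (\ref{force}) there is $c>0$ such that
$$
\CC(T)\ge c\,T^{-(3+\lceil N/m\rceil)/2},\qquad 0<T\le1 .
$$
\end{thm}

The main result is that one link attains this bound, unless the container is round.

\begin{thm}[One link in a container which is not round]\label{t:main}
Let $n\ge d$, let $f$ be given by (\ref{link}), and suppose that $\Omega$ is not a disc or a ball. Then for every $z^0\in\ZZ$ outside a relatively closed set of measure zero, $\CC(T)$ is finite for all $T>0$, and there are $c,C>0$ such that
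$$
c\,T^{-(N+3)/2}\le\CC(T)\le C\,T^{-(N+3)/2},\qquad 0<T\le1 .
$$
For $T\le1$, the positions $z(T)$ reached with $|v|\le1$ cover the ball of radius $c\,T^{N+3}$ about $z^0$.
\end{thm}

\begin{thm}[One link in a round container]\label{t:round}
Let $f$ be given by (\ref{link}).

(a) Let $\Omega$ be a disc and $\ell=\dist\big(S(z_1^0)\cup S(z_2^0),\Gamma\big)$. For almost every $z^0\in\ZZ$, $\CC(T)$ is finite for all $T>0$ and
$$
\lim_{T\to0+}T\log\CC(T)=\frac{\ell^2}{4\nu}.
$$
For every $z^0\in\ZZ$ the lower limit is at least $\ell^2/(4\nu)$.

(b) Let $\Omega$ be a ball in $\R^3$. For every $z^0\in\ZZ$, all reachable configurations lie in a proper affine subspace of $\R^N$. In particular, $\CC(T)=\infty$ for all $T$.
\end{thm}

\begin{rem}[Scope]
Constants may depend on all the data except $T$. As in \cite{CK}, the final fluid velocity is not prescribed. Unlike \cite{CK}, we treat only round parts and $u_0=0$. The lower bounds concern the small-displacement cost (\ref{cost}), and the radius $c\,T^{N+3}$ is not claimed to be optimal.
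\end{rem}

The idea of the proofs is as follows. A force creates a viscous layer of thickness $\sqrt{\nu t}$ at the wall, and this layer acts back on every part through the pressure. Each power of $\sqrt t$ therefore offers one new direction of motion per control. Counting these directions gives Theorem \ref{t:low}. For Theorem \ref{t:main} we must show that none of the first $N$ directions is lost. The wall terms with even $k\ge4$ carry the second fundamental form of $\Gamma$, and this separates them from the odd ones when $\Gamma$ is not round. In a disc, no power of $\sqrt t$ turns the link. At first order in $v$, it turns only through vorticity which has diffused across the distance $\ell$.

Section 2 expresses the cost through $\K$. Section 3 constructs the wall layer and proves Theorems \ref{t:mm} and \ref{t:low}. Section 4 contains three lemmas for one link. Theorems \ref{t:main} and \ref{t:round} are proved in Section 5 for $d=2$ and in Section 6 for $d=3$. Section 7 gives examples.

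\step{Prior related results.} The model and the criterion based on projected forces are due to Khapalov; see \cite{Kh7} for the nonstationary Stokes equations, \cite{CK,KCPF} for the Navier--Stokes equations, and the monograph \cite{KhB}, which also treats global steering. For stationary Stokes flow, where the dynamics is finite-dimensional, walls are known to enlarge the reachable set of a swimmer \cite{AG,GG}, and an externally driven sphere can steer passive ones \cite{WIGM,ZSM}. Those results use Lie brackets of several controls. The scalar controls for the Navier--Stokes equations in \cite{HLZZ} depend on both $t$ and $x$, while ours depends on $t$ only. We know of no earlier result on the control of the whole configuration in (\ref{nse})--(\ref{ode}) by one force, or on its cost.

The passage from a rank condition to a rate of blow-up follows Seidman \cite{Se} and Seidman and Yong \cite{SY}, who treated finite-dimensional linear systems. We also borrow the Riccati method for Dirichlet-to-Neumann symbols \cite{LU}, the replacement of a layer by boundary operators as in the theory of the skin effect \cite{HJN}, and the kernels of Bergman and Schiffer \cite{BS}.

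\section{The cost in terms of the linearized motion}

Let $H$ and $V$ be the usual spaces of solenoidal fields \cite{Te}, $P_H$ the orthogonal projection onto $H$, and $A=-P_H\Delta$ the Stokes operator. Let $\BB_zu\in\R^N$ be the list of the averages of $u$ over the sets $S(z_i)$, and put $\BB=\BB_{z^0}$. For $F\in\R^N$ put $f_F=\sum_iF_i\chi_{S(z_i^0)}$. Define
$$
\K^j(t)=\int_0^t\BB\,e^{-\nu sA}P_Hf_{F^j(z^0)}\,ds,\qquad
\mu(T)=\min_{|\eta|=1}\int_0^T|\K(t)^\top\eta|\,dt .
$$
The matrix $\K$ is bounded on $(0,\infty)$, and $\mu$ is nondecreasing.

\begin{lem}\label{l:cost}
Formula (\ref{lin}) holds for every $T>0$, uniformly for $T\le1$, and $\CC(T)=1/\mu(T)$. For $T\le1$, controls with $|v|\le1$ reach the ball of radius $c\,\mu(T)^2$ about $z^0$.
\end{lem}

\noindent{\bf Proof. Step 1.} For $z,\tilde z$ near $z^0$ we have
$$
|\BB_zu-\BB_{\tilde z}u|\le C|z-\tilde z|\,\|u\|_V .
$$
By duality, the corresponding forces differ by at most $C|v||z-\tilde z|$ in $V'$. Together with the energy estimate and Gronwall's lemma, these bounds give uniqueness of strong solutions.

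Let $z(\cdot)$ be any continuous path in a small closed ball about $z^0$, and let $\|v\|_{L^\infty}\le\ve$ be small. By the small-data theory \cite[Ch.~III]{Te}, system (\ref{nse}), (\ref{force}) has a strong solution with $\|u\|_{C([0,T];V)}\le C\|v\|_{L^\infty}$. Two such solutions satisfy $\|u-\tilde u\|_{L^2(0,T;V)}\le C\|f-\tilde f\|_{L^2(0,T;V')}$. Hence the map $z\mapsto z^0+\int_0^t\BB_zu\,ds$ is a contraction. Its fixed point depends continuously on $v$ and satisfies $|z-z^0|\le C\|v\|_{L^\infty}$.

Since $\|(u\cdot\nabla)u\|_{V'}\le C\|u\|_V^2$, we make an error $O(\|v\|^2_{L^\infty})$ by dropping the convective term and replacing $z$ by $z^0$ in $f$ and in $\BB_z$. This is (\ref{lin}). All constants are uniform for $T\le1$.

\step{Step 2.} Let $\mathcal Lv$ be the integral in (\ref{lin}). The image of the unit ball under $\mathcal L$ is compact and convex, with support function $\int_0^T|\K^\top\eta|\,dt$. If $\eta$ attains $\mu=\mu(T)$ and a small control reaches $z^0+s\eta$, then $s\le\mu\|v\|_{L^\infty}+C\|v\|_{L^\infty}^2$. Thus $\CC(T)\ge1/\mu$.

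Let $\mu>0$. Every $\zeta\in\R^N$ equals $\mathcal Lv_\zeta$ with $\|v_\zeta\|_{L^\infty}\le|\zeta|/\mu$, so $\mathcal L$ has a linear right inverse $\mathcal L^{-}$ of norm at most $\sqrt N/\mu$. The continuous map
$$
y\mapsto y+z^0+\zeta-z(T;v_\zeta+\mathcal L^{-}y)
$$
is bounded by $C(|\zeta|+|y|)^2/\mu^2$. If $|\zeta|\le c\mu^2$, it sends the ball $|y|\le4C|\zeta|^2/\mu^2$ into itself, and the controls involved are small. Brouwer's theorem gives a control which reaches $z^0+\zeta$ and has norm at most $|\zeta|/\mu+O(|\zeta|^2/\mu^3)$. \fin

\section{The wall layer. Proofs of Theorems \ref{t:mm} and \ref{t:low}}

We expand $(1+h^2A)^{-1}$ as $h\to0$. Let $\nn$ be the outer normal, $\II$ the second fundamental form of $\Gamma$ (positive for a ball), and $\HH$ its trace. For a covector $\xi$ on $\Gamma$ put $\gamma=\II(\xi,\xi)/|\xi|^2$. We write $\langle\cdot,\cdot\rangle$ for the bilinear integral pairing on $\Gamma$.

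Let $\Lambda$ be the Dirichlet-to-Neumann map of the Laplacian in $\Omega$, and let $\Lambda^{-1}$ be its inverse, extended by zero on constants. We use the following known fact \cite[Ch.~12, App.~C]{Ta}: $\Lambda-\sqrt{-\Delta_\Gamma}$ is a classical pseudodifferential operator of order zero with principal symbol $(\gamma-\HH)/2$.

\subsection{Boundary operators}

{\bf Step 1: Scalar layers.} Let $\varrho=\dist(x,\Gamma)$. Near $\Gamma$ we have $\Delta=\partial_\varrho^2-\HH\partial_\varrho+\Delta_\varrho$, where $\HH$ and the Laplace--Beltrami operator $\Delta_\varrho$ refer to the level sets of $\varrho$. By a {\em layer} we mean a formal solution $w=e^{-\varrho/h}\sum_{k\ge0}h^kw_k(x)$ of $(1-h^2\Delta)w=0$. Its coefficients solve $(2\partial_\varrho-\HH)w_k=\Delta w_{k-1}$, so there is exactly one layer with a given trace on $\Gamma$.

The Riccati equation
\begin{equation}\label{ric}
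M^2-h\,\partial_\varrho M+h\HH M=1-h^2\Delta_\varrho,\qquad M=1+\sum_{k\ge1}h^kM_k(\varrho),
\end{equation}
determines recursively tangential differential operators $M_k$ of order at most $k$. The equation $-h\partial_\varrho w=Mw$ can be solved formally with any trace, and its solutions are layers by (\ref{ric}). Hence every layer satisfies $h\partial_\nn w=Mw$ on $\Gamma$.

\step{Step 2: Solenoidal layers.} Given $\psi\in C^\infty(\Gamma)$, we seek a formal solution of
\begin{equation}\label{U}
(1-h^2\Delta)U+\nabla q=0,\qquad\Div U=0,\qquad U|_\Gamma=\nabla_\Gamma\psi .
\end{equation}
Take $U=w-\nabla q$, where $q$ is harmonic with Neumann datum $b$. The Cartesian components of $w$ are the layers determined by
$$
w|_\Gamma=\nabla_\Gamma\phi+b\,\nn,\qquad\phi=\psi+\Lambda^{-1}b .
$$
Then $h\Div w$ is a layer, so it vanishes if its trace does. This trace is $\nn\cdot Mw+h\Delta_\Gamma\phi+h\HH b=Xb-Z\phi$, where
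$$
X=\sum_a\nn_aM\nn_a+h\HH,\qquad Z=-h\Delta_\Gamma+\sum_a[M,\nn_a](\nabla_\Gamma)_a .
$$
Here we used $\sum_a\nn_a(\nabla_\Gamma)_a=0$. Since $X=1+O(h)$ and $Z=O(h)$, the trace vanishes for
\begin{equation}\label{D}
b=D\psi,\qquad D=(X-Z\Lambda^{-1})^{-1}Z=\sum_{k\ge1}h^kD_k .
\end{equation}
The divergence theorem, applied to truncations of $w$, gives $\int_\Gamma D_k\psi=0$. Thus $q$ exists and (\ref{U}) is solved. The operators $D_k$ annihilate constants and commute with the isometries of $\Omega$.

\begin{lem}\label{l:sym}
Each $D_k$ is a classical pseudodifferential operator, with the following order $o_k$ and principal symbol $a_k$:
$$
\begin{array}{lll}
o_{2j-1}=2j,\quad&a_{2j-1}=\binom{1/2}{j-1}|\xi|^{2j}&\quad(j\ge1),\\[3pt]
o_2=3,&a_2=|\xi|^3,&\\[3pt]
o_{2j}=2j,&a_{2j}=\frac12(-1)^j|\xi|^{2j-2}\,\II(\xi,\xi)&\quad(j\ge2).
\end{array}
$$
\end{lem}

\noindent{\bf Proof.} Put $\mathsf L=(1-\Delta_\Gamma)^{1/2}$, $s=h|\xi|$ and $\rho=\sqrt{1+s^2}$. Let $\mathcal S^j$ be the class of formal series $\sum h^kP_k$ in which $P_k$ is a classical operator of order at most $k+j$. Principal symbols are taken term by term. Note that $h\in\mathcal S^{-1}$.

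Suppose that $P=\mathsf L^j\alpha(h\mathsf L)+P'$, where $\alpha$ is a power series with constant coefficients and $P'\in\mathcal S^{j-1}$ has principal symbol $\beta$. We then write $\{P\}=|\xi|^j\alpha(s)+\beta$. Powers of $\mathsf L$ compose exactly. Therefore these two-term symbols are multiplied and inverted like numbers, to first order in the terms $\beta$.

By (\ref{ric}), $M\in\mathcal S^0$ has principal symbol $\rho$, and its second term satisfies $2\rho\beta=h\partial_\varrho\rho-h\HH\rho$. As $\partial_\varrho|\xi|^2=2\II(\xi,\xi)$, we have
$$
\{M\}=\rho+\frac h2\Big(\frac{\gamma s^2}{\rho^2}-\HH\Big),\qquad\{\Lambda\}=|\xi|+\frac{\gamma-\HH}2 .
$$
The commutator $[M,\nn_a]\in\mathcal S^{-1}$ has principal symbol $h^2\,\xi\cdot\nabla_\Gamma\nn_a/(i\rho)$. Since $\sum_a\nn_a\nabla_\Gamma\nn_a=0$ and $\sum_a(\xi\cdot\nabla_\Gamma\nn_a)\xi_a=\II(\xi,\xi)$,
$$
\{X\}=\rho+\frac h2\Big(\frac{\gamma s^2}{\rho^2}+\HH\Big),\qquad
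\{Z\}=s|\xi|+\frac{\gamma s^2}\rho,\qquad
\{X-Z\Lambda^{-1}\}=\rho-s+\frac{h\gamma(\rho-s)^2}{2\rho^2}.
$$
Using $(\rho-s)(\rho+s)=1$, we obtain
$$
\{D\}=|\xi|\,(s\rho+s^2)+\frac{\gamma s^2(\rho+s)^2}{2\rho^2}.
$$
The first term gives $a_{2j-1}$ and $a_2$, and contains no other even power of $s$. The even part of the second term is $\gamma s^2-\frac12\gamma s^2/(1+s^2)$, which gives $a_{2j}$ for $j\ge2$. \fin

\subsection{Expansion of the resolvent}

Let $E$ be the fundamental solution of $-\Delta$. Let $G(x,y)$ be the symmetric Neumann function of $\Omega$, normalized by $\partial_\nn G=-1/|\Gamma|$ and $\int_\Gamma G(\cdot,y)=0$. Put
$$
G_0(x,y)=G(x,y)-E(x-y),\qquad G_k(x,y)=\langle D_kG(\cdot,y),G(\cdot,x)\rangle\ \ (k\ge1),\qquad W_k=\nabla_x\nabla_yG_k .
$$
These functions are harmonic in each variable on $\Omega\times\Omega$. From now on we write $z_i$ for $z_i^0$.

\begin{lem}\label{l:res}
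As $h\to0$ with $|\arg h|\le3\pi/8$, we have $\BB(1+h^2A)^{-1}P_Hf_F\sim\sum_{k\ge0}h^kC_kF$, where
\begin{equation}\label{Ck}
(C_kF)_i=\sigma_kF_i-|S|\sum_jW_k(z_i,z_j)F_j+\delta_{k0}|S|\sum_{j\ne i}\nabla^2E(z_i-z_j)F_j
\end{equation}
and the numbers $\sigma_k$ depend only on $r$ and $d$. Moreover, $C_k^\top=C_k$ and $W_k(x,y)^\top=W_k(y,x)$.
\end{lem}

\noindent{\bf Proof.} Let $f=f_F$, and let $P$ be the Helmholtz projection in $\R^d$. By the mean value property,
$$
P_Hf=Pf-|S|\sum_jW_0(\cdot,z_j)F_j,\qquad P_Hf|_\Gamma=-\nabla_\Gamma\psi,\qquad\psi=|S|\sum_jF_j\cdot\nabla_yG(\cdot,z_j).
$$
In the whole space, $(1-h^2\Delta)^{-1}Pf=Pf+w^0$ with $w^0=h^2(\Delta-\nabla\Div)(1-h^2\Delta)^{-1}f$. Away from the support of $f$, the field $w^0$ and its derivatives are exponentially small.

Truncate the solution $U$ of (\ref{U}) at a high order, and cut off its layer part away from $\Gamma$. Then $P_Hf+w^0+U\in H^2(\Omega)$ solves the resolvent problem up to small errors in the equation, the divergence and the trace. For any prescribed $J$ these errors can be made $O(|h|^J)$ in $C^2$. The last two are removed by a stationary Stokes lifting of size $O(|h|^J)$ in $H^2$ \cite[Ch.~I]{Te}. Since $\|(1+h^2A)^{-1}\|\le\sqrt2$, the approximation differs from $(1+h^2A)^{-1}P_Hf$ by $O(|h|^J)$ in $L^2$.

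It remains to average over $S(z_i)$. There $U\sim-\nabla_x\langle D\psi,G(\cdot,x)\rangle$, which gives the terms with $W_k$, $k\ge1$. The whole-space field of a ball $j\ne i$ gives the last term of (\ref{Ck}). By rotational symmetry, that of the ball $i$ gives $F_i$ times $\frac{d-1}d$ times the average of $(1-h^2\Delta)^{-1}\chi_S$ over $S$. Solving the radial equation, we find that this average is $1-d\,I_{d/2}(r/h)K_{d/2}(r/h)$. The classical asymptotics of the modified Bessel functions expand it in powers of $h$, which defines the $\sigma_k$.

The matrices $C_k$ are symmetric because $A$ is self-adjoint. Applied to two small balls, this gives the symmetry of $W_k$. \fin

\noindent{\bf Proof of Theorem \ref{t:mm}.} Formula (\ref{lin}) is in Lemma \ref{l:cost}. Next,
$$
\K^j(t)=\frac1{2\pi i}\int e^{\lambda t}\lambda^{-2}\,\BB(1+\nu\lambda^{-1}A)^{-1}P_Hf_{F^j}\,d\lambda,
$$
where the contour consists of the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge1/t$, joined by an arc through $1/t$. Insert Lemma \ref{l:res} with $h=\sqrt{\nu/\lambda}$. Hankel's formula gives the terms of (\ref{exp}), and a remainder $O(|h|^J)$ contributes $O(t^{1+J/2})$. \fin

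\noindent{\bf Proof of Theorem \ref{t:low}.} Let $J=\lceil N/m\rceil-1$. Since $mJ<N$, some unit vector $\eta$ is orthogonal to all $C_kF^j$ with $k<J$. By (\ref{exp}), $|\K(t)^\top\eta|\le Ct^{1+J/2}$. Thus $\mu(T)\le CT^{2+J/2}$, and Lemma \ref{l:cost} applies. \fin

\section{One link: auxiliary results}

In the rest of the paper $m=1$, $e=z_2-z_1$, $F=(e,-e,0,\ldots,0)$ and $c_k=C_kF$.

\begin{lem}\label{l:L1}
For each $J$ there is $c>0$ such that $\int_0^T|\eta\cdot\K|\,dt\ge c\,T^{2+J/2}|\eta|$ for all $T\le1$ and all $\eta\in{\rm span}\{c_0,\ldots,c_J\}$.
\end{lem}

\noindent{\bf Proof.} Rescale $(0,T)$ to $(0,1)$ and use the equivalence of norms in finite dimension. The sum of the terms $k\le J$ of (\ref{exp}), paired with $\eta$, then has $L^1(0,T)$-norm at least $c\sum_{k\le J}|\eta\cdot c_k|T^{2+k/2}\ge c'T^{2+J/2}|\eta|$. The remainder contributes $O(T^{(5+J)/2}|\eta|)$. This proves the claim for small $T$, and monotonicity extends it to $T\le1$. \fin

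By Lemmas \ref{l:cost} and \ref{l:L1}, Theorem \ref{t:main} holds wherever $\det(c_0,\ldots,c_{N-1})\ne0$. Formula (\ref{Ck}) defines $c_k$ as a real-analytic function on the connected set of {\em all} $n$-tuples of distinct points of $\Omega$. So it suffices to prove that
\begin{equation}\label{goal}
\det(c_0,\ldots,c_{N-1})\ne0\quad\mbox{for one $n$-tuple of distinct points of }\Omega .
\end{equation}
This tuple need not lie in $\ZZ$, and we are free to push its points to the wall.

We have $c_k=(\hat c_k,V_k(z_3),\ldots,V_k(z_n))$. The {\em active block} $\hat c_k\in\R^{2d}$ and the harmonic gradient field
$$
V_k(x)=-|S|\big(W_k(x,z_1)-W_k(x,z_2)\big)e+\delta_{k0}|S|\big(\nabla^2E(x-z_1)-\nabla^2E(x-z_2)\big)e
$$
depend only on $z_1,z_2$. The next lemma holds for any vectors with this structure.

\begin{lem}\label{l:int}
Let $I$ be a finite set of indices such that the vectors $\hat c_k$, $k\in I$, have rank $|I|-(n-2)d$. Suppose that any $d$ combinations of the fields $V_k$, $k\in I$, with independent coefficient vectors take independent values at some point. Then there are distinct points $z_3,\ldots,z_n$ for which the $c_k$, $k\in I$, are independent.
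\end{lem}

\noindent{\bf Proof.} The linear relations among the $\hat c_k$ form a space of dimension $(n-2)d$. Requiring the same relation among the $V_k$ at a suitable point lowers this dimension by $d$. Repeat this $n-2$ times. A repeated point would impose no new condition, so the points are distinct. \fin

Put $o_0=1$ and $a_0=|\xi|/2$.

\begin{lem}\label{l:blow}
Place the origin at $p\in\Gamma$, with the $x_d$-axis along the inner normal, and write $x=(x',x_d)$. If $x_d,y_d>0$ and $k\ge0$, then
\begin{equation}\label{blow}
\lim_{\delta\to0+}\delta^{d-1+o_k}W_k(\delta x,\delta y)=\frac1{(2\pi)^{d-1}}\int_{\R^{d-1}}\frac{a_k(p,\xi)}{|\xi|^2}\,\nabla_x\nabla_y\,e^{i\xi\cdot(x'-y')-|\xi|(x_d+y_d)}\,d\xi .
\end{equation}
If the two arguments tend to different points of $\Gamma$, at distances of order $\delta$ from $\Gamma$, then $W_k=O(\log^2\delta)$.
\end{lem}

\noindent{\bf Proof.} Let $\alpha_y$ be the trace of $\nabla_yE(\cdot-y)$ on $\Gamma$. Let $\Lambda_+$ be the exterior Dirichlet-to-Neumann map, whose principal symbol is $|\xi|$. The harmonic function $\nabla_yG_0(\cdot,y)$ has Neumann datum $\Lambda_+\alpha_y$. Hence $\nabla_yG(\cdot,y)|_\Gamma=\mathcal J\alpha_y$ up to a constant, where $\mathcal J=1+\Lambda^{-1}\Lambda_+$. Therefore, entry by entry,
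$$
W_k(x,y)=\langle Q_k\alpha_y,\alpha_x\rangle,\qquad Q_0=\mathcal J^*\Lambda_+,\quad Q_k=\mathcal J^*D_k\mathcal J\ \ (k\ge1).
$$
The operator $Q_k$ has order $o_k\ge1$ and principal symbol $4a_k$.

The functions $\alpha_{\delta y}$ are bounded in $C^\infty$ away from $p$ and are $O(|\log\delta|)$ in $L^1$. The kernel of $Q_k$ is smooth off the diagonal. This gives the last assertion, and allows us to localize (\ref{blow}) to a graph chart at $p$.

In this chart, after a cutoff, the functions $\delta^{d-1}\alpha_{\delta y}(\delta\,\cdot)$ and their derivatives converge pointwise and are dominated by multiples of $(1+|\cdot|)^{1-d}\in L^2(\R^{d-1})$. So they converge in every Sobolev space $H^s$. The Fourier transform of the limit is $\nabla_ye^{-i\xi\cdot y'-|\xi|y_d}/(2|\xi|)$.

Let $q(\zeta,\xi)$ be the localized symbol of $Q_k$, including the surface element. The rescaled symbol $\delta^{o_k}q(\delta\zeta,\xi/\delta)$ tends to $4a_k(p,\xi)$. The Fourier transform of $q$ in $\zeta$ satisfies $\delta^{o_k}|\hat q(\omega,\xi/\delta)|\le C(1+|\omega|)^{-d}(1+|\xi|)^{o_k}$. Writing $q$ as a Fourier integral in $\zeta$, we pass to the limit by Plancherel's formula and dominated convergence. \fin

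\section{2-$D$ case. Proofs of Theorems \ref{t:main} and \ref{t:round}(a)}

Identify $\R^2$ with $\mathbb C$. In terms of Wirtinger derivatives,
$$
\overline{W_k(x,y)e}=L_k(x,y)\,e+B_k(x,y)\,\bar e,\qquad L_k=2\partial_x\partial_yG_k,\quad B_k=2\partial_x\partial_{\bar y}G_k .
$$
By Lemma \ref{l:res}, $L_k$ is symmetric and $B_k(y,x)=\overline{B_k(x,y)}$. The kernel $L_k$ is holomorphic. Formula (\ref{blow}) becomes
\begin{equation}\label{blow2}
\delta^{1+o_k}\,\overline{W_k(\delta x,\delta y)e}\ \to\ \frac{o_k!\,a_k(p,1)}\pi\Big(\frac i{x-\bar y}\Big)^{1+o_k}\bar e .
\end{equation}

\subsection{Proof of Theorem \ref{t:main}}

We allow $\Omega$ to be a disc for the moment, since Section 5.2 needs part of the argument.

\step{Step 1: Rotation of the link.} The vector $\eta_*=(ie,-ie,0,\ldots,0)$ measures this rotation. The first and last terms of (\ref{Ck}) contribute to $\hat c_k$ only vectors parallel to $e$. The terms with $B_k$ cancel in $\eta_*\cdot c_k$ by Hermitian symmetry. Thus
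\begin{equation}\label{rot}
\eta_*\cdot c_k=|S|\im R_k(z_1,z_2),\qquad R_k=e^2\big(L_k(z_1,z_1)+L_k(z_2,z_2)-2L_k(z_1,z_2)\big).
\end{equation}

Let $\vp$ map $\Omega$ conformally onto the unit disc. It is smooth on $\overline\Omega$, with $\vp'\ne0$ there. Up to functions of one variable, $G(x,y)=-\frac1{2\pi}\log|(\vp(x)-\vp(y))(1-\vp(x)\overline{\vp(y)})|$. It follows that
$$
L_0(x,y)=-\frac1{2\pi}\,\partial_x\partial_y\log\frac{\vp(x)-\vp(y)}{x-y},
$$
$$
L_k(x,y)=\frac{\vp'(x)\vp'(y)}{2\pi^2}\sum_{j,l\ge1}\langle D_k\vp^{-l},\vp^{-j}\rangle\,\vp(x)^{j-1}\vp(y)^{l-1}\qquad(k\ge1).
$$
Every derivative of $\vp^lD_k\vp^{-l}$ along $\Gamma$ is $O(l^{o_k})$. Integration by parts shows that the coefficients of the series decay faster than any power of $j+l$. So all $L_k$ and $R_k$ are smooth on $\overline\Omega\times\overline\Omega$.

If $\Omega$ is a disc, we may take $\vp$ affine. Then $L_0=0$, and the coefficients above vanish by rotation invariance. Hence
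\begin{equation}\label{disc0}
\eta_*\cdot c_k=0\quad\mbox{for all }k,\mbox{ if $\Omega$ is a disc.}
\end{equation}

\step{Step 2: If $R_0\equiv0$, then $\Omega$ is a disc.} In this case there is a holomorphic function $a$ such that
$$
\Pi(x,y):=\frac{\vp'(x)\vp'(y)}{(\vp(x)-\vp(y))^2}=\frac1{(x-y)^2}+a(x)+a(y).
$$
The first expression satisfies $\partial_x\partial_y\log\Pi=-2\Pi$. Inserting the second one, with $t=x-y$, we get
$$
\frac{2(a'(x)-a'(y))}t+t^2a'(x)a'(y)=6\big(a(x)+a(y)\big)^2+2t^2\big(a(x)+a(y)\big)^3 .
$$
Expand about the midpoint of $x$ and $y$. The orders $t^0$ and $t^2$ give
$$
a''=12a^2,\qquad a''''/12+(a')^2=6aa''+16a^3 .
$$
Together they give $3(a')^2=64a^3$. Differentiating, we find $72a^2a'=192a^2a'$. Thus $a$ is constant, and then $a=0$. So $L_0=0$. On the diagonal $L_0$ is a nonzero multiple of the Schwarzian derivative of $\vp$. Hence $\vp$ is a M\"obius map and $\Omega$ is a disc.

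\step{Step 3: The active blocks.} We claim that for almost all $(z_1,z_2)$ the vectors $\hat c_1,\hat c_2,\hat c_3$ are independent, and that so are $\hat c_0,\ldots,\hat c_3$ if $\Omega$ is not a disc. By analyticity one pair suffices.

In the coordinates of Lemma \ref{l:blow}, take the pair $\delta z_1,\delta z_2$, where
$$
z_1=i(Y-b)/2,\qquad z_2=z_1+e,\qquad e=a+ib,\qquad ab\ne0,\qquad Y>|b| .
$$
As coordinates of $\hat c_k=(c',c'')$ use the real and imaginary parts of $e\,\overline{(c'+c'')}$ and of $e\,\overline{(c'-c'')}$. Label the columns by $j=k+2\in\{2,3,4,5\}$. Multiply each column by $\delta^{k+1}$ and by a suitable nonzero constant independent of $\delta$ and $Y$. By (\ref{Ck}) and (\ref{blow2}), the first three rows converge to
\begin{equation}\label{rows}
\begin{array}{c}
(Y-b)^{-j}-(Y+b)^{-j},\qquad\qquad-2\im(Y+ia)^{-j},\\[4pt]
(Y-b)^{-j}+(Y+b)^{-j}-2\re(Y+ia)^{-j}+2|e|^{-2}\delta_{j2}.
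\end{array}
\end{equation}
Up to constants of the same kind, the fourth row is $\delta^k\im R_k(\delta z_1,\delta z_2)$.

Suppose that $\Omega$ is not a disc. Consider those $k\le3$ for which $R_k\not\equiv0$; by Step 2 they include $k=0$. Let $l_k\ge1$ be the order of vanishing of $R_k$ on the diagonal, and put $g_k(x)=\partial_{z_2}^{l_k}R_k(x,x)/l_k!$. These are nonzero holomorphic functions, continuous on $\overline\Omega$. The maximum principle for their product lets us choose $p\in\Gamma$ with all $g_k(p)\ne0$. We then choose $e$ with all $\im(g_k(p)e^{l_k})\ne0$. By Taylor's formula, the fourth row divided by $\delta^{\min(k+l_k)}$ converges to a nonzero row $(w_j)$ which {\em does not depend on $Y$}.

Now multiply the $j$-th limit column by $Y^j$ and let $Y\to\infty$. After expanding (\ref{rows}), invertible row operations give the four rows
$$
j+o(1),\qquad j(j+1)(j+2)+o(1),\qquad j(j+1)+o(1)+2|e|^{-4}Y^4\delta_{j2},\qquad Y^jw_j .
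$$
Expand the determinant along the last row. The cofactor for $j=2$ tends to a nonzero Vandermonde determinant. This proves the claim on $\hat c_1,\hat c_2,\hat c_3$, for the disc as well. Each of the other cofactors is asymptotic to a nonzero multiple of $Y^4$. The four terms thus have the distinct orders $w_2Y^2$, $w_3Y^7$, $w_4Y^8$, $w_5Y^9$, and their sum is nonzero for large $Y$. Fixing such a $Y$ and taking $\delta$ small proves the claim.

\step{Step 4: The fields.} If $\Omega$ is not a disc, let $I=\{0,\ldots,N-1\}$ and choose $p,p'\in\Gamma$ with different curvatures. If it is a disc, let $I$ consist of the first $N-1$ numbers in the list $1,2,3,5,7,9,\ldots$, and choose any $p\ne p'$. We claim that the fields $V_k$, $k\in I$, are independent over $\R$ for almost all $(z_1,z_2)$.

Only $V_0$ is singular at $z_1$, so we may omit it. Put $z_1$ and $z_2$ on the inner normals at $p$ and $p'$, at distance $\delta$. By Lemma \ref{l:blow}, in the coordinates at $p$ the function $\delta^{1+o_k}\overline{V_k(\delta x)}$ tends to $a_k(p,1)(x+i)^{-1-o_k}$, times a nonzero constant which depends on $k$ only through $o_k$. The same holds at $p'$.

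These pairs of limits are independent. Indeed, different orders give different poles. Equal orders occur only for $k=2j-1,2j$, and only when $\Omega$ is not a disc. In that case the two vectors $(a_k(p,1),a_k(p',1))$ are independent by Lemma \ref{l:sym}. So for small $\delta$ some determinant of point values of the $V_k$ is nonzero. With the evaluation points fixed, it is analytic in $(z_1,z_2)$, and the claim follows.

\step{Step 5: Conclusion.} Fix $(z_1,z_2)$ as in both Steps 3 and 4. The fields $V_k$ are antiholomorphic in $\Omega\setminus\{z_1,z_2\}$. If two nonzero combinations are parallel everywhere, their ratio is real and hence constant. So Lemma \ref{l:int} applies, with rank $4$ if $\Omega$ is not a disc. This proves (\ref{goal}), and Theorem \ref{t:main} for $d=2$. \fin

For a disc the rank is $3$, by (\ref{disc0}) and Step 3. Lemma \ref{l:int} and analyticity then give
\begin{equation}\label{discspan}
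{\rm span}\{c_0,\ldots,c_{\max I}\}=\eta_*^\perp\qquad\mbox{for almost every configuration.}
\end{equation}

\subsection{Proof of Theorem \ref{t:round}(a)}

Let $\Omega=B_R(0)$, $b_*=\ell^2/(4\nu)$, $f=f_F$, $\tilde f=f_{\eta_*}$ and $k_*=\eta_*\cdot\K$. The Laplace transform of $k_*$ is
$$
\hat k_*(\lambda)=|S|^{-1}\lambda^{-2}\,\RR\big(\sqrt{\lambda/\nu}\big),\qquad\RR(\kappa)=\int_\Omega u\cdot\tilde f\,dx,\qquad u=(1+\kappa^{-2}A)^{-1}P_Hf .
$$

\step{Step 1: An exact formula.} Let $\kappa\ge1$ be real, $\nabla^\perp=(-\partial_2,\partial_1)$, and let $\tau=i\nn$ be the unit tangent. Let $\EE_\kappa\beta$ solve $(\kappa^2-\Delta)w=0$ with trace $\beta$, and let $\EE_0\beta$ be the harmonic extension. Put $\Lambda_\kappa=\partial_\nn\EE_\kappa$. Let $\theta\in H_0^1(\Omega)$ solve $(\kappa^2-\Delta)\theta=\curl f$, and on $\Gamma$ set
$$
g=\tau\cdot P_Hf,\qquad\epsilon=\partial_\nn\theta .
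$$
Define $\tilde g,\tilde\epsilon$ from $\tilde f$ in the same way. Green's formula gives
\begin{equation}\label{green}
\int_\Omega f\cdot\nabla^\perp\EE_0\beta\,dx=-\langle g,\beta\rangle,\qquad\int_\Omega f\cdot\nabla^\perp\EE_\kappa\beta\,dx=\langle\epsilon,\beta\rangle,
\end{equation}
and likewise for $\tilde f$.

Let $\beta$ be the trace of $\kappa^{-2}\curl u$. Then $\kappa^{-2}\curl u=\theta+\EE_\kappa\beta$. Since $\Delta u=\nabla^\perp\curl u$ and $\nabla^\perp\EE_0\beta$ is a gradient,
$$
u=P_Hf+\nabla^\perp(\theta+\EE_\kappa\beta-\EE_0\beta).
$$
The condition $u\cdot\tau=0$ reads $\beta=-Q(g+\epsilon)$, where $Q=(\Lambda_\kappa-\Lambda)^{-1}$. Hence
\begin{equation}\label{exact}
\RR(\kappa)=\int_\Omega(P_Hf+\nabla^\perp\theta)\cdot\tilde f\,dx-\langle Q(g+\epsilon),\tilde g+\tilde\epsilon\rangle .
\end{equation}
The operator $\kappa Q$ multiplies the Fourier modes $\pm j$ by $I_j(\kappa R)/I_{j+1}(\kappa R)$. This number tends to $1$ as $\kappa\to\infty$. By the Bessel recurrence it is at most $1+2(j+1)/(\kappa R)$. So $\kappa Q\phi\to\phi$ in $C^\infty(\Gamma)$ for every smooth $\phi$.

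\step{Step 2: Large real $\kappa$.} By (\ref{disc0}), $\int P_Hf\cdot\tilde f\,dx=0$. Next, $g=-\re\partial_\tau\Psi$ and $\tilde g=\im\partial_\tau\Psi$, where
$$
\Psi(x)=\frac{|S|\,e}\pi\Big(\frac1{x-z_1}-\frac1{x-z_2}\Big).
$$
As $\Psi|_\Gamma$ has only negative Fourier modes, $\langle Qg,\tilde g\rangle=-\frac12\im\langle Q\partial_\tau\Psi,\partial_\tau\Psi\rangle=0$.

Write $\theta=\theta^0-\EE_\kappa(\theta^0|_\Gamma)$, where $\theta^0$ is the solution in the whole plane. On $\Gamma$, each derivative of $\theta^0$ is $O(\kappa^Ce^{-\ell\kappa})$. The same bound follows for $\epsilon$ and $\tilde\epsilon$ in $H^1(\Gamma)$. Reflection in the line through $z_1,z_2$ preserves $f$ and reverses $\tilde f$, so $\int\nabla^\perp\theta^0\cdot\tilde f\,dx=0$. By (\ref{green}), $\int\nabla^\perp\theta\cdot\tilde f\,dx=-\langle\tilde\epsilon,\theta^0\rangle$. Thus, for every configuration,
\begin{equation}\label{Rup}
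\RR(\kappa)=-\langle\epsilon,Q\tilde g\rangle-\langle\tilde\epsilon,Qg\rangle+O(\kappa^Ce^{-2\ell\kappa})=O(\kappa^Ce^{-\ell\kappa}).
\end{equation}

Suppose that $|z_1|\ne|z_2|$. After relabeling and rotating, $z_1$ is real, $z_1>|z_2|$, and $\ell=R-z_1-r$. The second disc contributes to (\ref{Rup}) a term of smaller exponential order. For the first disc we use (\ref{green}). The integral of a solution of $(\kappa^2-\Delta)w=0$ over $S(z_1)$ equals $2\pi r\kappa^{-1}I_1(\kappa r)w(z_1)$. If real functions $\phi_\kappa$ tend to $\phi$ in $C^\infty(\Gamma)$, then
$$
\nabla^\perp\EE_\kappa\phi_\kappa(z_1)=\kappa\sqrt{R/z_1}\;e^{-\kappa(R-z_1)}\big(i\phi(R)+o(1)\big).
$$
This follows mode by mode from $I_j(x)\sim I_j'(x)\sim e^x/\sqrt{2\pi x}$. The Fourier series is dominated, because $I_j'(x)\le(1+j/x)I_j(x)$ and, by the maximum principle, $I_j(\kappa z_1)/I_j(\kappa R)\le I_0(\kappa z_1)/I_0(\kappa R)$.

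Put $\Theta=(R-z_1)^{-2}-(R-z_2)^{-2}$. Then $g(R)=-\frac{|S|}\pi\im(e\Theta)$ and $\tilde g(R)=-\frac{|S|}\pi\re(e\Theta)$. The components of $e$ and $ie$ along $i$ are $\im e$ and $\re e$. Therefore
\begin{equation}\label{Ras}
\RR(\kappa)=c\,\kappa^{-3/2}e^{-\ell\kappa}\big(\im(e^2\Theta)+o(1)\big),\qquad c>0 .
\end{equation}
For fixed $z_1$, the function $e^2\Theta$ is holomorphic and nonconstant in $z_2$. So $\im(e^2\Theta)\ne0$ for almost every configuration.

\step{Step 3: Return to time.} For $\re\kappa\ge1$ we have $\dist(\kappa^2,(-\infty,0])\ge1$, so $|\RR(\kappa)|\le C|\kappa|^2$. Apply the Phragm\'en--Lindel\"of principle to $\kappa^{-C}e^{\ell\kappa}\RR(\kappa)$ in the two quadrants of this half-plane. With (\ref{Rup}), it gives $|\RR(\kappa)|\le C|\kappa|^Ce^{-\ell\re\kappa}$ there.

For small $t$, invert the Laplace transform along $\lambda=\nu\kappa^2$, $\re\kappa=\ell/(2\nu t)$. On this curve $|e^{\lambda t-\ell\kappa}|=e^{-b_*/t-\nu t(\im\kappa)^2}$. As $k_*$ is bounded, we obtain
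\begin{equation}\label{kup}
|k_*(t)|\le C(1+t^{-C})\,e^{-b_*/t},\qquad t>0 .
\end{equation}
Hence $\mu(T)\le e^{-(b_*+o(1))/T}$ for every configuration. This is the assertion on the lower limit.

Now let $\im(e^2\Theta)\ne0$. Fix $s\in(0,1)$ and take $\lambda=b_*/(sT)^2$. By (\ref{Ras}), $|\hat k_*(\lambda)|=e^{-(2+o(1))b_*/(sT)}$. By (\ref{kup}), the times outside $[s^2T,T]$ contribute at most $e^{-(s+1/s+o(1))b_*/(sT)}$ to this Laplace integral. This is negligible, since $s+1/s>2$. So for small $T$,
$$
\int_0^T|k_*|\,dt\ge\tfrac12e^{\lambda s^2T}|\hat k_*(\lambda)|=e^{-(2/s-1+o(1))b_*/T}.
$$
Letting $s\to1$, we conclude that
\begin{equation}\label{kL1}
\int_0^T|k_*|\,dt=e^{-(b_*+o(1))/T}.
\end{equation}

\step{Step 4: Conclusion.} Take a configuration for which (\ref{discspan}) and (\ref{kL1}) hold. Suppose that $\mu(T)\le e^{-b/T}$ along a sequence $T\to0$, where $b_*<b<2b_*$. Write a minimizing unit vector as $\alpha\eta_*+\eta'$ with $\eta'\perp\eta_*$. Lemma \ref{l:L1} on $(0,T/2)$ and (\ref{kup}) give
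$$
c\,T^C|\eta'|\le e^{-b/T}+e^{-(2b_*+o(1))/T}.
$$
Thus $|\eta'|\le e^{-(b+o(1))/T}$, and $|\alpha|$ is bounded below. It follows that $\int_0^T|k_*|\,dt\le C(\mu(T)+|\eta'|)\le e^{-(b+o(1))/T}$, contrary to (\ref{kL1}). Hence $\mu(T)=e^{-(b_*+o(1))/T}$, and Lemma \ref{l:cost} completes the proof. \fin

\section{3-$D$ case. Proofs of Theorems \ref{t:main} and \ref{t:round}(b)}

\subsection{Proof of Theorem \ref{t:main}}

{\bf Step 1: The half-space limit.} Since $\Gamma$ is connected and is not a sphere, it has a non-umbilic point $p$. Use the coordinates of Lemma \ref{l:blow}, with tangential axes bisecting the principal directions. Then $\II(\xi,\xi)=a|\xi|^2+b\,\xi_1\xi_2$ at $p$, with $b\ne0$. Take
$$
z_1=(0,0,\ve),\qquad z_2=(1,0,2\ve),\qquad\partial_*=\partial_1-\ve\partial_3,
$$
where $\ve>0$ is small. Let $z_i^*$ be the mirror image of $z_i$ in the plane $x_3=0$.

For distinct points $z_1,\ldots,z_n$ of the upper half-space, the columns $\delta^{1+o_k}c_k(\delta z)$ converge as $\delta\to0$. The limits are given by (\ref{blow}), and the terms with $\sigma_k$ disappear. To prove (\ref{goal}), it suffices to make the first $N$ limit columns independent.

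For $j\ge2$, subtract a multiple of column $2j-1$ from column $2j$ to remove the term $a|\xi|^2$. Recall that $\int|\xi|^{-1}e^{i\xi\cdot x'-|\xi|x_3}d\xi=2\pi/|x|$. Up to nonzero factors, the limit fields are then the gradients of
$$
\Phi(x)=\partial_*\phi(x-z_1^*)-\partial_*\phi(x-z_2^*),
$$
where $\phi$ runs through the first $N\ge9$ functions of the list
$$
\phi_1,\ \phi_2,\ \phi_3,\ \phi_4,\ \tilde\phi_4,\ \phi_6,\ \tilde\phi_6,\ \phi_8,\ \tilde\phi_8,\ \ldots,\qquad
\phi_o=\partial_3^{o-1}|x|^{-1},\quad\tilde\phi_o=\partial_1\partial_2\partial_3^{o-3}|x|^{-1}.
$$
The first potential also contains dipoles at $z_1$ and $z_2$, which come from the last term of (\ref{Ck}). For all the other columns, the active block is $(\nabla\Phi(z_1),\nabla\Phi(z_2))$. We check the two hypotheses of Lemma \ref{l:int}.

\step{Step 2: The active blocks have rank $6$.} The functions $\phi_o$ are even in $x_2$, and the $\tilde\phi_o$ are odd. Hence the former contribute only to the rows $\partial_1\Phi(z_i)$, $\partial_3\Phi(z_i)$, and the latter only to the rows $\partial_2\Phi(z_i)$.

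At a point $(0,0,t)$ we have
$$
\partial_2\partial_*\tilde\phi_o=3\,\partial_t^{o-3}t^{-5},\qquad\partial_1\partial_*\phi_o=-\tfrac12\,\partial_t^{o+1}t^{-1}.
$$
Both are nonzero multiples of $t^{-o-2}$. For $z_1-z_1^*$ and $z_2-z_2^*$ we have $t=2\ve$ and $t=4\ve$, while the cross terms stay bounded as $\ve\to0$. So the minor with rows $\partial_2\Phi(z_i)$ and columns $\tilde\phi_4,\tilde\phi_6$ is asymptotic to a nonzero multiple of $\ve^{-14}$. The same holds for the minor with rows $\partial_1\Phi(z_i)$ and columns $\phi_4,\phi_6$.

Replace the remaining two rows by $(\partial_3-2\ve\partial_1)\Phi(z_i)$. For $\phi=\phi_o$,
$$
(\partial_3-2\ve\partial_1)\partial_*\phi=-\ve(2\partial_1^2+\partial_3^2)\phi+(1+2\ve^2)\,\partial_1\partial_3\phi .
$$
Both terms vanish on the $x_3$-axis, since $\phi$ is harmonic and axisymmetric. The first is even in $x_1$ and the second is odd. So these two rows are equivalent to the rows $(2\partial_1^2+\partial_3^2)\phi$ and $\partial_1\partial_3\phi$, evaluated at $(1,0,3\ve)$. They are bounded as $\ve\to0$, and tend to $(0,3)$ for $\phi_2$ and to $(-15,0)$ for $\phi_3$.

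By Laplace's expansion, the $4\times4$ determinant with columns $\phi_2,\phi_3,\phi_4,\phi_6$ is asymptotic to a nonzero multiple of $\ve^{-14}$. Hence the rank is $4+2$ for small $\ve$, which we now fix.

\step{Step 3: Any three independent combinations of the potentials have a nonzero Jacobian.} The potentials are analytic in $\R^3\setminus\{z_1,z_2,z_1^*,z_2^*\}$. So the Jacobian is nonzero somewhere in the upper half-space if it is nonzero near $z_1^*$. Move the origin to $z_1^*$. There each potential is $\partial_*\phi$ plus a regular function, and $\partial_*\phi$ is homogeneous of degree $-o-1$.

Give $\phi_o$ the label $(o,q)=(o,1)$ and $\tilde\phi_o$ the label $(o,3)$. Let $\vartheta$ be the azimuth and $t=x_3/|x|$. The component of $\partial_*\phi$ with the highest frequency in $\vartheta$ is a nonzero multiple of $(\partial_1+i\partial_2)^q\partial_3^{o-q}|x|^{-1}$. By Maxwell's formula for spherical harmonics, it is a nonzero multiple of
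$$
Y_{o,q}=|x|^{-o-1}e^{iq\vartheta}(1-t^2)^{q/2}\,P_o^{(q)}(t),
$$
where $P_o^{(q)}$ is the $q$-th derivative of the Legendre polynomial.

Order the labels lexicographically. By Gaussian elimination we may assume that the three combinations have distinct highest labels $(o(l),q(l))$, $l=1,2,3$. Take the most singular homogeneous part of their Jacobian, and then its highest frequency in $\vartheta$. The result is a nonzero multiple of the Jacobian of the three functions $Y_{o(l),q(l)}$.

Suppose that the latter vanishes identically, and put $p_l=P_{o(l)}^{(q(l))}$. Taking logarithmic derivatives in the variables $\log|x|,\vartheta,t$, we find
$$
\det\big(o(l)+1,\ q(l),\ p_l'/p_l\big)_{l=1,2,3}=\sum_l\beta_l\,p_l'(t)/p_l(t)\equiv0 .
$$
Here $\beta$ is the vector product of the first two columns. It is nonzero, because two of the labels have the same $q$ and different $o$. By its definition, $\sum\beta_l(o(l)+1)=\sum\beta_lq(l)=0$. Letting $t\to\infty$ in the rational identity gives $\sum\beta_l(o(l)-q(l))=0$. Hence
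$$
\sum\beta_l=\sum\beta_l\,o(l)=\sum\beta_l\,q(l)=0 .
$$
So the three labels are collinear. They therefore share the same $q$, and the $o(l)$ are distinct.

Finally, $p_l'(1)/p_l(1)=(o(l)-q)(o(l)+q+1)/(2q+2)$. Evaluating the identity at $t=1$ gives $\sum\beta_l\,o(l)^2=0$. By Vandermonde's determinant $\beta=0$, a contradiction.

Lemma \ref{l:int} now gives $z_3,\ldots,z_n$ for which the limit columns are independent. Thus (\ref{goal}) holds at $\delta z$ for small $\delta$. \fin

\subsection{Proof of Theorem \ref{t:round}(b)}

Take a plane through the center of $\Omega$ and the points $z_1^0,z_2^0$. With the force (\ref{link}), the equations for $(u,z_1,z_2)$ form a closed system. This system and its initial data are invariant under reflection in the plane. By uniqueness, $z_1(t)$ and $z_2(t)$ stay in the plane for every control. \fin

\section{Illustrating examples}

{\bf Example 7.1: Locomotion of four discs.} Example 6.2 of \cite{CK} observes that the criterion of that paper does not guarantee self-propulsion for a swimmer made of small discs. Place four discs in a non-circular ellipse and activate one elastic force. From almost every configuration, Theorem \ref{t:main} lets the swimmer reach any sufficiently small translate or rotation of its initial position, with its shape restored exactly.

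The cost for all eight coordinates is of order $T^{-11/2}$, however small the eccentricity. At eccentricity zero it becomes exponential in $1/T$. Even with all five controls of \cite{CK}, Theorem \ref{t:low} gives $\CC(T)\ge c\,T^{-5/2}$. So the scale $T^2$ of the micromotions cannot be kept in all directions.

\step{Example 7.2: The unit disc.} Separation of variables in (\ref{U}) shows that $D$ multiplies the modes $\pm j$ by
$$
j^2h\,\frac{I_j(1/h)}{I_{j+1}(1/h)}=j^2\Big(h+\big(j+\tfrac12\big)h^2+\frac{(2j+1)(2j+3)}8\,(h^3+h^4)+\cdots\Big).
$$
This agrees with Lemma \ref{l:sym}. It also shows that $D_3=D_4$ here, whereas these operators have independent principal symbols in every container which is not round.

\step{3-$D$ example.} For four balls with one link in a non-spherical ellipsoid, the cost is of order $T^{-15/2}$ from almost every configuration. In a spherical container it is infinite from every configuration.

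\end{document}
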